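\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\newcommand{\probas}{\mathcal P}
\newcommand{\indic}[1]{\mathbf 1(#1)}
\newcommand{\kll}[2]{\mathrm{KL}(#1,#2)}
\newcommand{\Fdet}{\mathsf F^{\mathrm{det}}}
\newcommand{\Frand}{\mathsf F^{\mathrm{rand}}}
\newcommand{\Fnat}{\mathsf F^{\mathrm{nat}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The exact price of confidence for discrete distributions\\ in relative entropy}
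\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution on $d$ classes is to be estimated from $n$ independent observations, with error at most $\eps\leq 1$ in relative entropy.
Mourtada determined the high-probability minimax rate for this problem up to constant factors.
The deviation term in his lower bound comes from a single event, on which all observations are equal.
We ask whether this event accounts for the whole probability of failure.
Write $e^{-L}=(1-\eps/\log(d-1))^n$ and fix $\eta>0$.
For large $d$ and $d\log d\leq L\leq d^{(1-\eta)d}$, we show that it does: the minimax failure probability lies between $e^{-L}$ and $(1+1/d)e^{-L}$.
When $\eps\geq\log(d)/d$, this determines the sample complexity to within one observation.
The formula breaks down on both sides of this range.
For $d\ll L\lesssim d\log d$ it acquires a prefactor, which we identify.
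At $L=d^{(1+o(1))d}$ another obstruction takes over, so that the error exponent for a fixed alphabet is smaller than the formula predicts, by a fraction $d^{-(1+o(1))d}$.
We also show that, in the first range, randomization divides the minimax failure probability by $e+o(1)$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $\probas_d$ be the set of probability distributions on $[d]=\{1,\dots,d\}$, with $d\geq4$.
We observe $n$ independent draws $X_1,\dots,X_n$ from an unknown $P=(p_1,\dots,p_d)\in\probas_d$.
An estimator $\wh P=(\wh p_1,\dots,\wh p_d)$ is evaluated by the relative entropy
\[
\kll{P}{\wh P}=\sum_{i=1}^d p_i\log\frac{p_i}{\wh p_i}\,.
\]
Given a target accuracy $\eps\in(0,1]$, we say that it \emph{fails} if $\kll{P}{\wh P}>\eps$.
Our object of study is the \emph{minimax failure probability}
\begin{equation}\label{eq:def-F}
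\Fdet=\Fdet(n,d,\eps)=\inf_{\wh P}\ \sup_{P\in\probas_d}\ \P_P\big(\kll{P}{\wh P}>\eps\big)\,,
\end{equation}
where the infimum is over all maps from $[d]^n$ to $\probas_d$.

\paragraph{The constant sample.}
Mourtada~\cite{mourtada} showed that the best accuracy achievable with probability $1-\delta$ is of order $\{d+\log(d)\log(1/\delta)\}/n$.
The factor $\log d$ is invisible in the classical $\chi^2$ asymptotics, and he traced it to the constant sample $(1,\dots,1)$.
On this sample, an estimator has to guard against an unobserved class without knowing which of the $d-1$ candidates it is.
Optimizing this argument gives the following bound, proved in Section~\ref{sec:proof-constant}.

\begin{proposition}\label{prop:constant}
For all $n\geq1$, $d\geq4$ and $\eps\in(0,1]$, one has $\Fdet\geq e^{-L}$, where $L$ is defined by
\begin{equation}\label{eq:def-L}
e^{-L}=\Big(1-\frac{\eps}{\log(d-1)}\Big)^n\,.
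\end{equation}
\end{proposition}

\paragraph{Main questions.}
The proof of Proposition~\ref{prop:constant} inspects the estimator on one of the $d^n$ possible samples, and uses only distributions with two atoms.
It ignores the fluctuations of the counts, as well as classes that are observed, but too rarely.
This leads to two questions.
\begin{enumerate}
\item Is the constant sample the only obstruction? That is, can an estimator make all other causes of failure negligible, for every $P\in\probas_d$, so that $\Fdet\sim e^{-L}$?
\item When this is not possible, what takes the place of the constant sample?
\end{enumerate}
We answer them for large alphabets in the high-confidence regime $L\gg d$.
This is the regime in which the confidence-dependent estimator of~\cite{mourtada} smooths much more strongly than the Laplace rule.
Within it, the answer to the first question is positive from $L=(x_*+o(1))\,d\log d$, where $x_*=(\log6-1)/5$, up to $L=d^{(1+o(1))d}$.
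It is negative on either side.

\subsection{Existing guarantees}

High-probability bounds for the Laplace estimator were obtained in~\cite{bhattacharyya,han,canonne}, and for an online-to-batch procedure in~\cite{hoeven23}.
The optimal rate is due to Mourtada.
He proved that adding $\max\{1,\log(1/\delta)/d\}$ to every count yields an error of at most
\[
110000\,\frac{d+\log(d)\log(1/\delta)}{n}
\]
with probability $1-4\delta$~\cite[Theorem~3]{mourtada}.
Conversely, every estimator has error at least $\log(d)\log(1/\delta)/(14n)$ with probability at least $\delta$ under some distribution~\cite[Lemma~1]{mourtada}.
Van der Hoeven, Olkhovskaia and van Erven~\cite{hoeven25} independently found the same lower bound construction, together with a nearly matching upper bound.
Compton, Lugosi, Mourtada, Qian and Zhivotovskiy~\cite{compton} have since extended the optimal rate to mixtures of $d$ arbitrary densities.

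For $L\gg d$, these results locate $\Fdet$ between $e^{-CL}$ and $e^{-L/C}$ for a large constant $C$.
We are not aware of earlier work that determines the order of magnitude of $\Fdet$ itself.

\subsection{Paper outline}

Section~\ref{sec:exact} gives an estimator that matches Proposition~\ref{prop:constant} up to a factor $1+1/d$ (Theorem~\ref{thm:exact}), and deduces the sample complexity (Corollary~\ref{cor:sample}).
Section~\ref{sec:prefactor} gives an asymptotic equivalent of the minimax failure probability down to $L\gg d$, for three classes of estimators (Theorem~\ref{thm:prefactor}).
Section~\ref{sec:extreme} shows that the constant sample ceases to be the worst case at extreme confidence levels (Theorem~\ref{thm:extreme}).
Upper bounds are proved in Section~\ref{sec:proof-upper} and lower bounds in Section~\ref{sec:proof-lower}.
Section~\ref{sec:technical} collects the standard facts that we use.

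\subsection{Related work}

\paragraph{Sharp asymptotics.}
For the expected risk and fixed $d$, the minimax value $(1+o(1))(d-1)/(2n)$ was found by Braess and Sauer~\cite{braess}.
The comparison of estimators through exponential rates of failure goes back to Bahadur~\cite{bahadur}, and a general minimax version is developed in~\cite{puhalskii}.
That theory works on the logarithmic scale, with the model fixed as $n\to\infty$.
Non-asymptotic lower bounds on minimax quantiles are studied in~\cite{ma}.

\paragraph{Techniques.}
Our analysis separates the severely underestimated classes from the others, as in~\cite{mourtada}.
Leaving frequent classes unsmoothed is an idea of~\cite{hoeven25}.
The fluctuations of these classes are controlled by an inequality of Agrawal~\cite{agrawal}.
The lower bound in Theorem~\ref{thm:extreme} is a reduction to the task of excluding one hypothesis from a list, called weak testing in~\cite{hoeven25}.
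The error exponent of this task is given by a geometric mean of the hypotheses~\cite{mishra}, which motivates our change of measure.
Our use of randomization resembles the randomized Markov inequality of~\cite{ramdas}.

\subsection{Notation}

We write $N_i$ for the number of observations equal to $i$, and $\delta_i$ for the point mass at $i$.
For $p,q\geq0$, let $D(p,q)=p\log(p/q)-p+q=q\,h(p/q)$, where $h(t)=t\log t-t+1$, with the usual conventions at $0$.
Throughout,
\begin{equation}\label{eq:notation}
k=d-1,\quad \kappa=\log k,\quad \tau=\frac1{\sqrt\kappa},\quad \rho=\frac\eps\kappa,\quad a=1-\rho,\quad \Lambda=n\rho,\quad b=\frac\Lambda k,\quad B=\frac ba\,,
\end{equation}
so that $e^{-L}=a^n$. We also set $x=L/(d\log d)$.

The symbols $o(\cdot)$, $O(\cdot)$ and $\sim$ refer to the limit $\min(d,L/d)\to\infty$.
They are uniform in all other quantities, including $\eps$, $P$ and the sample, but may depend on the parameter $\eta$ of the theorems.
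In this limit,
\begin{equation}\label{eq:regime}
\rho\leq\tau^2\to0,\qquad \Lambda\sim L,\qquad n\geq\kappa\Lambda,\qquad B\sim b\to\infty,\qquad b/\kappa\sim x\,.
\end{equation}

\section{Exact minimax guarantees}\label{sec:exact}

\subsection{Upper bound via a confidence-dependent floor}

We raise the small counts to a floor, and leave the others unchanged.
Let
\begin{equation}\label{eq:def-phi}
\phi(t)=c\,t\log\Big(\frac{ek^3B}{t}\Big),\qquad c=(1+4\tau)\frac\kappa k,\qquad \phi(0)=0\,,
\end{equation}
and define the \emph{floor estimator} by
\begin{equation}\label{eq:def-floor}
\wh p_i=\frac{G_i}{G_1+\dots+G_d},\qquad G_i=\max\{N_i,\ B+\phi(N_i)\}\,.
\end{equation}
It can be computed with $O(n+d)$ operations.

\begin{theorem}\label{thm:exact}
For every $\eta\in(0,1)$, there exists $d_0$ such that the following holds.
Let $d\geq d_0$, $\eps\in(0,1]$ and $n\geq 1$ be such that $d\log d\leq L\leq d^{(1-\eta)d}$.
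Then the floor estimator satisfies
\[
\Big(1-\frac{\eps}{\log(d-1)}\Big)^n\leq\Fdet\leq\sup_{P\in\probas_d}\P_P\big(\kll{P}{\wh P}>\eps\big)\leq\Big(1+\frac1d\Big)\Big(1-\frac{\eps}{\log(d-1)}\Big)^n .
\]
\end{theorem}

Theorem~\ref{thm:exact} is proved in Section~\ref{sec:proof-exact}.
The level $B$ is dictated by the constant sample, on which the estimator reserves a total mass $\rho$ for the unseen classes.

The small correction $\phi$ can be understood informally as follows.
A class with expected count close to $\Lambda$ is about $(e\Lambda/r)^r$ times more likely to be seen $r$ times than not at all.
Raising its weight by $\phi(r)$ lowers $n\,\kll{P}{\wh P}$ by about $k\phi(r)$.
To cause a failure, its expected count must then be larger by $k\phi(r)/\kappa$, which costs a factor $e^{-k\phi(r)/\kappa}$ in probability.
The choice~\eqref{eq:def-phi} makes the second factor outweigh the first.

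\subsection{Consequences for the sample complexity}

Let $n^*(d,\eps,\delta)$ be the least $n$ for which some estimator as in~\eqref{eq:def-F} fails with probability at most $\delta$ under every $P\in\probas_d$.

\begin{corollary}\label{cor:sample}
For every $\eta\in(0,1)$, there exists $d_0$ such that, if $d\geq d_0$, $\eps\in(0,1]$ and $d\log d\leq\log(1/\delta)\leq d^{(1-\eta)d}$, then
\[
n_0\leq n^*(d,\eps,\delta)\leq n_0+\Big\lceil\frac{\log d}{d\,\eps}\Big\rceil,
\qquad\text{where}\qquad
n_0=\bigg\lceil\frac{\log\delta}{\log\big(1-\eps/\log(d-1)\big)}\bigg\rceil\,.
\]
In particular, $n^*(d,\eps,\delta)\in\{n_0,n_0+1\}$ whenever $\eps\geq\log(d)/d$.
\end{corollary}

The lower bound $n_0$ remains valid if $P$ is known to have at most two atoms.
For $\eps\geq\log(d)/d$ and at these confidence levels, such knowledge is therefore worth at most one observation.
In particular, the usual dimension term $d/\eps$ does not appear in the sample complexity, even as a lower-order correction.

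\section{Competing classes, symmetry and randomization}\label{sec:prefactor}

We now allow $L$ to be smaller than $d\log d$, and consider two further classes of estimators.
Following~\cite{orlitsky}, call a deterministic estimator \emph{natural} if it gives equal probabilities to classes with equal counts.
Let $\Fnat$ and $\Frand$ be defined as in~\eqref{eq:def-F}, with the infimum taken over natural and over randomized estimators, respectively.
Clearly $\Frand\leq\Fdet\leq\Fnat$.
For $x>0$, let
\[
\Psi(x)=\max_{s\in\{1,2,\dots\}}\ s\,e^{-(s-1)x}\,.
\]

\begin{theorem}\label{thm:prefactor}
Fix $\eta\in(0,1)$. Let $d\to\infty$ and $L/d\to\infty$, with $\eps\in(0,1]$ and $L\leq d^{(1-\eta)d}$.
Then, with $x=L/(d\log d)$,
\[
\Fnat\sim\Psi(x)\,e^{-L},\qquad
\Fdet\sim\max\Big\{1,\frac{\Psi(x)}e\Big\}\,e^{-L},\qquad
\Frand\sim\frac{\Psi(x)}{e}\,e^{-L}\,.
\]
The first equivalent is attained by the floor estimator.
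\end{theorem}

The upper bounds are proved in Section~\ref{sec:proof-prefactor-upper}, and the lower bounds in Section~\ref{sec:proof-prefactor-lower}.

The function $\Psi$ comes from distributions with one dominant class and $s$ classes of probability close to $\rho$.
Any one of the latter may be missing from the sample, which multiplies the probability of failure by $s$.
On the other hand, the $s-1$ that do appear need no smoothing, and the mass saved on each is worth a factor $e^{-x}$.
One has $\Psi(x)\leq e$ if and only if
\[
x\geq x_*=\max_{s\geq2}\frac{\log s-1}{s-1}=\frac{\log6-1}{5}\approx0.158\,.
\]
Thus $x_*$ is the threshold for the asymptotic exactness of Proposition~\ref{prop:constant}.
Just below it, the hard distributions in our proof have seven atoms instead of two.

The factor $1/e$ comes from treating unseen classes unequally.
The optimal randomized estimator perturbs the floor of each class by a small centered exponential variable.
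In expectation such a perturbation could only hurt, since the loss is convex in $\wh P$.
A deterministic estimator can imitate it by extracting randomness from the order of the observations, except when the sample is constant.
This explains the maximum in the formula for $\Fdet$.
Since $\Psi(x)>1$ for $x<\log2$, every natural estimator is asymptotically suboptimal for such fixed $x$, even among deterministic ones.

\section{Breakdown at extreme confidence levels}\label{sec:extreme}

Theorem~\ref{thm:prefactor} suggests that the constant sample only becomes more dominant as $L$ grows.
One might therefore expect the upper restriction on $L$ to be an artifact of the proof.
The next result shows that it is necessary.

\begin{theorem}\label{thm:extreme}
For every $\eta\in(0,1)$, there exists $d_0$ such that, if $d\geq d_0$, $\eps\in(0,1]$ and $L\geq(8d)^{d+1}$, then
\[
\exp\big\{-\big(1-(8d)^{-d}\big)L\big\}\leq\Frand\leq\Fdet\leq\exp\big\{-\big(1-d^{-(1-\eta)d}\big)L\big\}\,.
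\]
The upper bound is achieved by the floor estimator.
\end{theorem}

The two bounds are proved in Sections~\ref{sec:proof-extreme} and~\ref{sec:proof-exact}, respectively.
Already at $L=(8d)^{d+1}$, the minimax failure probability exceeds $e^{-L}$ by a factor of at least $e^{8d}$.
For fixed $d$ and $\eps$, every limit point of $n^{-1}\log(1/\Fdet)$ as $n\to\infty$ has the form
\[
\big(1-d^{-(1+o(1))d}\big)\,\log\frac1{1-\eps/\log(d-1)}\,,
\]
where the $o(1)$ term vanishes as $d\to\infty$.
Hence the formula of Theorem~\ref{thm:exact} gives the wrong error exponent for every large fixed alphabet, although its relative error is at most $1/d$ over a range of sample sizes that is super-exponential in $d$.

The new obstruction is obtained by leaking a fraction $\omega$ of the mass of the hidden class to the other $k-1$ candidates.
This reduces the uncertainty about the hidden class by a relative amount of about $\omega\log(1/\omega)/\kappa$.
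In exchange, samples in which all candidates appear about equally often become ambiguous as well, a relative gain of about $\omega^{1-1/k}$.
The gain prevails once $\omega$ is below roughly $k^{-k}$.

Our results have two limitations.
The thresholds $d_0$ produced by the proofs are very large, and we have not tried to optimize them.
Also, we give no equivalent of $\Fdet$ when $L=O(d)$.

\section{Proof of upper bounds}\label{sec:proof-upper}

In this section, $\min(d,L/d)$ is assumed to be large enough, and~\eqref{eq:regime} is used without mention.
We analyze the floor estimator together with its perturbations.
Fix $\ol w\in\{0,\log\kappa\}$.
Call $w\in\R^d$ \emph{admissible} if $\sum_iw_i=0$ and $\max_i|w_i|\leq\ol w$.
For such a vector, let $\wh p_i=G_i/\sum_lG_l$, where now
\begin{equation}\label{eq:perturbed}
G_i=\max\{N_i,\ B+y_i+\phi(N_i)\},\qquad y_i=\kappa w_i/k\,.
\end{equation}
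We have $|y_i|\leq\ol y:=\kappa\ol w/k=o(1)$, and the floor estimator corresponds to $\ol w=0$.
Since $0\leq\phi(t)\leq o(B)$ for $t\leq2B$ and $\phi(t)\leq o(t)$ for $t\geq2B$,
\begin{equation}\label{eq:floor-property}
G_i\geq(1-o(1))B,\qquad\text{and either}\quad G_i=N_i\quad\text{or}\quad N_i<G_i=(1+o(1))B\,.
\end{equation}

\subsection{Risk decomposition}

Fix $P\in\probas_d$. Let $\lambda_i=np_i$, $\lambda_J=\sum_{j\in J}\lambda_j$ and $K=\kappa^3$.
A class $j$ is \emph{hidden} if $\lambda_j\geq KB$ and $N_j\leq\lambda_j/K$, and \emph{visible} otherwise.
We work on the event $\mathcal G=\{\sum_iD(N_i,\lambda_i)\leq3\Lambda\}$.
By Lemma~\ref{lem:multinomial}(b),
\begin{equation}\label{eq:good}
\P(\mathcal G^c)\leq2^de^{-3\Lambda/2}\leq e^{-L-\Lambda/4}\leq e^{-L-\kappa^2}\,.
\end{equation}
A hidden class satisfies $D(N_j,\lambda_j)\geq h(1/K)\lambda_j\geq3\lambda_j/4$.
Hence, on $\mathcal G$, the set $J$ of hidden classes has $\lambda_J\leq4\Lambda$.

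Accordingly, a \emph{configuration} is a pair $(J,r)$, where $J\subset\{j:\lambda_j\geq KB\}$ satisfies $\lambda_J\leq4\Lambda$, and $r=(r_j)_{j\in J}$ consists of integers $0\leq r_j\leq\lambda_j/K$.
Write $\{N_J=r\}$ for the event that $N_j=r_j$ for all $j\in J$.
Let $\mathcal E_{J,r}$ be the event that $\mathcal G$ holds, the set of hidden classes is $J$, and $N_J=r$.
These events partition $\mathcal G$.

Let $|r|=\sum_jr_j$.
Conditionally on $N_J=r$, the vector $(N_i)_{i\notin J}$ is multinomial with $n'=n-|r|$ trials and means
\[
\mu_i=\frac{\lambda_i}{\sigma},\qquad\text{where}\qquad\sigma=\frac{n-\lambda_J}{n'}\in[1-4\rho,1]\,.
\]
Finally, set $u=\lambda_J-\Lambda$ and $\lambda'_J=\lambda_J-\max_{j\in J}\lambda_j$, with $\lambda'_\varnothing=0$.

\begin{lemma}\label{lem:decomposition}
On $\mathcal E_{J,r}$, for every admissible $w$, one has $n\,\kll{P}{\wh P}-n\eps\leq T+S-W$, where
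\begin{align*}
T&=\kappa u+4|u|-\lambda_J'\log2+\sum_{j\in J}\Big\{r_j-\Big(1-\frac\tau2\Big)\frac{\lambda_j}{B}\phi(r_j)\Big\},
\qquad W=\sum_{j\in J}\frac{\lambda_j}{B}\Big(y_j-\frac{2y_j^2}{B}\Big),\\
S&=b+\sum_{i\notin J}Z_i,\qquad Z_i=\sigma D(\mu_i,G_i)+(a-\sigma)(G_i-N_i)-a(B+y_i)\,.
\end{align*}
\end{lemma}

The three terms account for the hidden classes, the visible classes and the perturbation.
All three vanish when $w=0$, $P=a\delta_1+\rho\delta_j$ and the sample is $(1,\dots,1)$.

\begin{proof}
A direct computation gives
\[
\sum_{i=1}^dD(\lambda_i,aG_i)=n\,\kll{P}{\wh P}+D\Big(n,a\sum_iG_i\Big)\geq n\,\kll{P}{\wh P}\,.
\]
For $i\notin J$, we have $D(\lambda_i,aG_i)=\sigma D(\mu_i,G_i)+\sigma\mu_i\log(\sigma/a)+(a-\sigma)G_i$.
We sum this identity, using $\sum_{i\notin J}\mu_i=\sum_{i\notin J}N_i=n'$ and $\sum_{i=1}^da(B+y_i)=\Lambda+b$.
This yields
\begin{equation}\label{eq:first-decomposition}
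n\,\kll{P}{\wh P}\leq S+\Lambda+D(n-\lambda_J,an')+\sum_{j\in J}\big\{D(\lambda_j,aG_j)-a(B+y_j)\big\}\,.
\end{equation}
Since $\log(n/n')\leq|r|/n'$ and $an=n-\Lambda$,
\[
D(n-\lambda_J,an')-D(n-\lambda_J,n-\Lambda)=(n-\lambda_J)\log\frac n{n'}-a|r|\leq|r|\,.
\]

Now let $j\in J$.
As $\phi$ increases on $[0,k^3B]$ and $r_j\leq4kB/K$, we have $0\leq\phi(r_j)/B=O(\kappa^2/K)=O(1/\kappa)$.
By~\eqref{eq:floor-property}, $aG_j\leq\lambda_j$.
Hence $D(\lambda_j,aG_j)$ can only increase if $G_j$ is replaced by $B+y_j+\phi(r_j)\leq G_j$.
Using $\log(1+z)\geq z-z^2$ for $|z|\leq1/2$, and $a\leq\lambda_j/(KB)$, we get
\begin{align*}
D(\lambda_j,aG_j)-a(B+y_j)
&\leq\lambda_j\log\frac{\lambda_j}{eb}-\lambda_j\log\Big(1+\frac{y_j+\phi(r_j)}B\Big)+a\phi(r_j)\\
&\leq\lambda_j\log\frac{\lambda_j}{eb}-\frac{\lambda_j}B\Big(y_j-\frac{2y_j^2}B\Big)-\frac{\lambda_j}B\phi(r_j)\Big(1-\frac{2\phi(r_j)}B-\frac1K\Big)\,.
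\end{align*}
The last parenthesis is at least $1-\tau/2$.

All classes of $J$ except a largest one satisfy $\lambda_j\leq\lambda_J/2$. Since $b=\Lambda/k$, it follows that
\[
\Lambda+\sum_{j\in J}\lambda_j\log\frac{\lambda_j}{eb}\leq\kappa\lambda_J+D(\lambda_J,\Lambda)-\lambda_J'\log2\,.
\]
Moreover $|u|\leq3\Lambda$, so Lemma~\ref{lem:D} gives
\[
D(\lambda_J,\Lambda)+D(n-\lambda_J,n-\Lambda)\leq\frac{u^2}\Lambda+\frac{u^2}{n-\Lambda}\leq4|u|\,.
\]
Inserting these bounds in~\eqref{eq:first-decomposition} and subtracting $n\eps=\kappa\Lambda$ proves the lemma.
\end{proof}

\subsection{Control of the visible classes}

The next lemma is the core of the proof.
It shows that the visible classes essentially cannot increase the probability of failure, and that each additional frequent class decreases it.
Set
\[
\ell_0=(1-8\tau)k\kappa=(1-o(1))\,d\log d,\qquad \xi=Le^{-\ell_0}\,.
\]

\begin{lemma}\label{lem:visible}
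Let $(J,r)$ be a configuration, and let $m$ be the number of classes $i\notin J$ with $\mu_i\geq2B$.
Then $m\geq1$.
There is a function $\ol S$ of the counts such that $S\leq\ol S$ on $\mathcal E_{J,r}$ for every admissible $w$, and such that, for $\theta=(1\pm\tau)/\kappa$,
\[
\log\E\big[e^{\theta\ol S}\,\big|\,N_J=r\big]\leq\xi+\ol y-(1-o(1))(m-1)x\,.
\]
\end{lemma}

\begin{proof}
Call a class $i\notin J$ \emph{small} if $\mu_i<B/8$, \emph{medium} if $B/8\leq\mu_i<2B$, and \emph{large} otherwise.
There are $m$ large classes, and we let $m'$ be the number of medium ones.
Since $\sum_{i\notin J}\mu_i=n'\geq n-4\Lambda>2dB$, we have $m\geq1$.
Below, pointwise inequalities hold on $\mathcal E_{J,r}$, and we write $\langle X\rangle_t=t^{-1}\log\E[e^{tX}\,|\,N_J=r]$.

\paragraph{Small classes.}
Let $i$ be small, let $\ell_i=\min\{\log(B/\mu_i),\ell_0\}\in[2,\ell_0]$, and set
\[
Y_i=\Big(\frac32+c\ell_i\Big)N_i-\Big(1+\frac{\ell_i}2\Big)\mu_i+cBe^{-\ell_0}\,.
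\]
We claim that
\begin{equation}\label{eq:small}
Z_i\leq Y_i-\tfrac14(N_i+\mu_i)\,.
\end{equation}
To see this, rewrite
\[
Z_i=-\sigma\mu_i\log\frac{eG_i}{\mu_i}+(\sigma-a)N_i+a(G_i-B-y_i)\,.
\]
By~\eqref{eq:floor-property}, the first term is at most $-\sigma\mu_i(\ell_i+1-o(1))\leq-\mu_i(\ell_i+3)/2$.
The other two add up to at most $(1+\rho)N_i+\max\{\phi(N_i),0\}$.
The concave function $\phi$ lies below its tangent at the point $Be^{-\ell_i}\leq\mu_i+Be^{-\ell_0}$, so that
\[
\max\{\phi(N_i),0\}\leq c(3\kappa+\ell_i)N_i+c\mu_i+cBe^{-\ell_0}\,.
\]
Since $\rho$ and $c\kappa$ are $o(1)$, inequality~\eqref{eq:small} follows.

Next, let $t=(1+3\tau)/\kappa$. We check that
\begin{equation}\label{eq:convex}
e^{t(3/2+c\ell)}-1\leq t(1+\ell/2)\qquad\text{for all }\ell\in[2,\ell_0]\,.
\end{equation}
By convexity, it suffices to consider the two endpoints.
At $\ell=2$, the left side is $(3/2+o(1))t$ and the right side is $2t$.
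At $\ell=\ell_0$, we have $tc\ell_0=(1+3\tau)(1+4\tau)(1-8\tau)\kappa\leq(1-\tau)\kappa$.
The left side is then at most $2ke^{-\sqrt\kappa}$, while the right side is at least $k/3$.
This proves~\eqref{eq:convex}; it is the step responsible for the threshold $d^d$.
Let $Y$ be the sum of the $Y_i$ over small classes. Lemma~\ref{lem:multinomial}(a) and~\eqref{eq:convex} give
\begin{equation}\label{eq:mgf-Y}
\langle Y\rangle_t\leq dcBe^{-\ell_0}\,.
\end{equation}

\paragraph{Medium classes.}
Let $i$ be medium.
If $G_i=N_i$, then $N_i\geq\mu_i/8$ by~\eqref{eq:floor-property}, and $D(\mu_i,G_i)\leq9D(N_i,\mu_i)$ by Lemma~\ref{lem:D}.
Otherwise $G_i\sim B$, and $D(\mu_i,G_i)\leq(0.62+o(1))B$ because $h\leq0.62$ on $[1/8,2]$.
In both cases $(a-\sigma)(G_i-N_i)=o(B)$. Therefore
\begin{equation}\label{eq:medium}
Z_i\leq10D(N_i,\mu_i)-b/3\,.
\end{equation}

\paragraph{Large classes.}
Let $i$ be large, and set $M_i=\mu_i\min\{\log(2K),\log\mu_i\}\,\indic{N_i\leq\mu_i/8}$.
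As $i$ is visible, either $\lambda_i<KB$ or $N_i>\lambda_i/K$. Hence $G_i\geq\max\{1,\mu_i/(2K)\}$.
If $G_i<\mu_i/8$, then $N_i\leq\mu_i/8$ and $D(\mu_i,G_i)\leq\mu_i\log(\mu_i/G_i)\leq M_i$.
If $G_i\geq\mu_i/8$, then $D(\mu_i,G_i)\leq9D(G_i,\mu_i)\leq9D(N_i,\mu_i)$, because either $G_i=N_i$ or $N_i<G_i\leq\mu_i$.
The term $(a-\sigma)(G_i-N_i)$ is $o(B)$, and it vanishes unless $N_i\leq1.1B$, in which case $D(N_i,\mu_i)\geq D(1.1B,2B)\geq B/5$.
Therefore
\begin{equation}\label{eq:large}
Z_i\leq10D(N_i,\mu_i)+M_i-b+\ol y\,.
\end{equation}

Let $V$ be the sum of $10D(N_i,\mu_i)$ over medium and large classes, and $M$ the sum of the $M_i$ over large classes.
By Lemma~\ref{lem:multinomial}(b), $\langle V\rangle_{1/20}\leq14(m+m')$.
Let $t'=1/(4\log(2K))$, so that $t'M_i\leq\mu_i/4$.
Lemma~\ref{lem:multinomial}(c) and the inequality $e^z-1\leq ze^z$ give
\[
\E[e^{t'M_i}\,|\,N_J=r]\leq1+t'\mu_i\log(\mu_i)\,e^{-\mu_i/4}\leq1+t'\,,
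\]
since $\mu_i\geq2B\to\infty$.
As $M_i$ is non-increasing in $N_i$, Lemma~\ref{lem:multinomial}(d) yields $\langle M\rangle_{t'}\leq m$.

\paragraph{Conclusion.}
Suppose first that $m+m'\geq2$.
By~\eqref{eq:small}, \eqref{eq:medium} and~\eqref{eq:large}, we may take
\[
\ol S=Y+V+M+m\ol y-(m-1)b-m'b/3\,.
\]
We have $1/\theta-1/t\geq\sqrt\kappa\geq20+1/t'$. H\"older's inequality then gives
\[
\langle Y+V+M\rangle_\theta\leq\langle Y\rangle_t+\langle V\rangle_{1/20}+\langle M\rangle_{t'}\,.
\]
Using $m+m'\leq2(m-1+m')$ and $b\to\infty$, we obtain
\[
\langle\ol S\rangle_\theta\leq dcBe^{-\ell_0}+16(m+m')-(m-1)b-m'b/3\leq dcBe^{-\ell_0}-(m-1)(b-32)\,.
\]
The claim follows, since $\theta dcB\leq2B\leq L$ and $\theta(b-32)\sim x$.

Suppose now that $m=1$ and $m'=0$, and let $i_0$ be the large class.
Let $N_*$, $\mu_*$ and $\lambda_*$ be the sums of $N_i$, $\mu_i$ and $\lambda_i$ over small classes.
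Then $\lambda_*\leq\mu_*\leq\Lambda$, so $\mu_{i_0}\geq n/2$.
On $\mathcal G$, Lemma~\ref{lem:D} gives $(\sqrt{N_*}-\sqrt{\lambda_*})^2\leq3\Lambda$, so $N_*\leq8\Lambda$.
As $N_{i_0}-\mu_{i_0}=\mu_*-N_*$, it follows that $M=0$ and
\[
V\leq\frac{10(N_*-\mu_*)^2}{\mu_{i_0}}\leq160\rho\,(N_*+\mu_*)\leq\frac{N_*+\mu_*}4\,.
\]
By~\eqref{eq:small} and~\eqref{eq:large}, we may take $\ol S=Y+\ol y$.
The claim then follows from~\eqref{eq:mgf-Y}, since $\theta\leq t\leq 1$.
\end{proof}

\subsection{Control of the hidden classes}

Let $\theta_J=(1-\tau)/\kappa$ if $u\geq0$, and $\theta_J=(1+\tau)/\kappa$ if $u<0$. Define
\[
H_J=e^L\sum_r\P(N_J=r)\,e^{\theta_JT}\,,
\]
where the sum is over all $r$ such that $(J,r)$ is a configuration.
Call a class $j$ \emph{critical} if $|\lambda_j-\Lambda|\leq\tau\Lambda$.
Call a set $J$, or a configuration $(J,r)$, critical if $J$ consists of a single critical class.

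\begin{lemma}\label{lem:hidden}
If $J$ is critical, then $H_J\leq1+13/k^2$.
The sum of $H_J$ over all other sets $J$ is at most $e^{-\kappa^2}$.
\end{lemma}

\begin{proof}
Since $\lambda_J\leq n/2$ and $1-\lambda_J/n=a(1-u/(an))$,
\[
\P(N_J=r)\leq\Big(1-\frac{\lambda_J}n\Big)^n\prod_{j\in J}\frac{(2\lambda_j)^{r_j}}{r_j!}\leq e^{-L-u/a}\prod_{j\in J}\frac{(2\lambda_j)^{r_j}}{r_j!}\,.
\]
By the choice of $\theta_J$, we have $-u/a+\theta_J(\kappa u+4|u|)=-\tau|u|+O(|u|/\kappa)\leq-\tau|u|/2$.
Since $2e^{\theta_J}\leq3$, we deduce that
\begin{equation}\label{eq:HJ}
H_J\leq\exp\Big(-\frac{\tau|u|}2-\frac{\lambda'_J}{2\kappa}\Big)\prod_{j\in J}F_j,\qquad
F_j=\sum_{0\leq l\leq\lambda_j/K}\frac{(3\lambda_j)^l}{l!}\exp\Big(-(1-2\tau)\frac{\lambda_j\phi(l)}{\kappa B}\Big).
\end{equation}

We bound $F_j$ in two ways.
Dropping the exponential and writing $(3\lambda_j)^l\leq(3K)^{\lambda_j/K}(\lambda_j/K)^l$ gives, in all cases,
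\begin{equation}\label{eq:F-crude}
F_j\leq(3eK)^{\lambda_j/K}\leq e^{\lambda_j/\kappa^2}\,.
\end{equation}
If $j$ is critical, then $(1-2\tau)\lambda_jc/(\kappa B)\geq(1-2\tau)(1-\tau)(1+4\tau)a\geq1$.
The term of index $l\geq1$ in $F_j$ is then at most $(3e\lambda_j/l)^l(ek^3B/l)^{-l}\leq(12/k^2)^l$.
Hence $F_j\leq1+13/k^2$, which proves the first claim.

There are two kinds of non-critical sets.
Suppose first that $J$ is empty, or that its largest class is not critical.
Then $|u|+\lambda_J'\geq\tau\Lambda$, so~\eqref{eq:HJ} and~\eqref{eq:F-crude} give
\[
H_J\leq\exp\Big(-\frac{\Lambda}{2\kappa^{3/2}}+\frac{4\Lambda}{\kappa^2}\Big)\,.
\]
Since $|J|\leq4k/K$, there are at most $(d+1)^{4k/K}\leq e^{\Lambda/\kappa^2}$ such sets.
As $\Lambda\geq k$, their total contribution is at most $e^{-\kappa^2}/2$.

Suppose next that the largest class of $J$ is critical and $|J|\geq2$.
In~\eqref{eq:HJ}, this class contributes a factor of at most $2$.
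Every other $j\in J$ contributes at most
\[
e^{-\lambda_j/(2\kappa)}F_j\leq e^{-KB/(4\kappa)}\leq e^{-2\kappa^2}\,.
\]
The total contribution of these sets is thus at most $2d\{(1+e^{-2\kappa^2})^d-1\}\leq e^{-\kappa^2}/2$.
\end{proof}

We now combine Lemmas~\ref{lem:visible} and~\ref{lem:hidden}.
Let $s$ be the number of critical classes of $P$, and consider a critical configuration.
The other $s-1$ critical classes are large, so $m\geq s-1$.
If $s\leq\kappa/2$, the non-critical classes have total expected count at least $n-s(1+\tau)\Lambda\geq n/3>2dB$.
One of them is then large, and $m\geq s$.
In all cases, $m-1\geq(1-o(1))(s-1)$.
Therefore
\begin{align}
\sum_{(J,r)\text{ critical}}\E\big[\indic{N_J=r}\,e^{\theta_J(T+\ol S)}\big]
&\leq e^{-L+\xi+\ol y}\Big(1+\frac{13}{k^2}\Big)\,s\,e^{-(1-o(1))(s-1)x}\,,\label{eq:critical}\\
\sum_{(J,r)\text{ not critical}}\E\big[\indic{N_J=r}\,e^{\theta_J(T+\ol S)}\big]
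&\leq e^{-L+\xi+\ol y}\,e^{-\kappa^2}\,.\label{eq:noncritical}
\end{align}

\subsection{Proof of Theorem~\ref{thm:exact}, Corollary~\ref{cor:sample} and the upper bound in Theorem~\ref{thm:extreme}}\label{sec:proof-exact}

For the floor estimator, $\ol y=0$ and $W=0$.
By Lemmas~\ref{lem:decomposition} and~\ref{lem:visible}, a failure on $\mathcal E_{J,r}$ implies that $e^{\theta_J(T+\ol S)}\geq1$.
Adding~\eqref{eq:good}, \eqref{eq:critical} and~\eqref{eq:noncritical}, we find that
\begin{equation}\label{eq:master}
\sup_{P\in\probas_d}\P_P\big(\kll{P}{\wh P}>\eps\big)\leq e^{-L+\xi}\Big\{\Big(1+\frac{13}{k^2}\Big)\Psi\big((1-o(1))x\big)+2e^{-\kappa^2}\Big\}\,.
\end{equation}
Assume that $L\geq d\log d$, so that $x\geq1$ and $L/d\to\infty$ as $d\to\infty$.
Then $\Psi((1-o(1))x)=1$ by Lemma~\ref{lem:psi}, and the right side of~\eqref{eq:master} is at most $(1+14/k^2)e^{-L+\xi}$.

If $L\leq d^{(1-\eta)d}$, then $\xi\leq d^{-\eta d/2}$ for large $d$.
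Together with Proposition~\ref{prop:constant}, this proves Theorem~\ref{thm:exact}.
If $L\geq(8d)^{d+1}$, then $\xi+14/k^2\leq Ld^{-(1-\eta)d}$ for large $d$, which is the upper bound in Theorem~\ref{thm:extreme}.

We turn to Corollary~\ref{cor:sample}.
If $n<n_0$, then $\Fdet\geq a^n>\delta$.
If $n=n_0+q$ with $q=\lceil1/(d\rho)\rceil\leq\lceil\log(d)/(d\eps)\rceil$, then $\log(1/\delta)\leq L\leq\log(1/\delta)+1$.
Theorem~\ref{thm:exact}, applied with $\eta/2$, bounds the failure probability by $(1+1/d)a^q\delta\leq e^{1/d-q\rho}\delta\leq\delta$.

\subsection{Proof of the upper bounds in Theorem~\ref{thm:prefactor}}\label{sec:proof-prefactor-upper}

Here $\xi=o(1)$.
The floor estimator is natural, so the bound on $\Fnat$ follows from~\eqref{eq:master} and Lemma~\ref{lem:psi}.

\paragraph{Randomized estimators.}
Take $\ol w=\log\kappa$.
For $l\in[d]$, let $\zeta_l=\log\max\{l/d,1/\kappa\}\in[-\log\kappa,0]$.
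Comparison with an integral shows that the average of these numbers is $\ol\zeta=-1+o(1)$.
Draw $U$ uniformly from $[d]$, independently of the sample, and use the estimator~\eqref{eq:perturbed} with $w_i=\zeta_{i+U}-\ol\zeta$, indices being taken modulo $d$.
This vector is admissible.
At most $de^v$ indices $l$ satisfy $\zeta_l<v$, so
\begin{equation}\label{eq:random}
\P(w_j<v\,|\,N_1,\dots,N_d)\leq(1+o(1))\,e^{v-1}\qquad\text{for all }j\in[d],\ v\in\R\,.
\end{equation}

Note that $\lambda_jy_j/B=(a\lambda_j/\Lambda)\kappa w_j$.
It follows that $\theta_J|W|\leq6\log\kappa$ in every configuration.
By~\eqref{eq:noncritical}, failures in non-critical configurations have total probability $O(\kappa^6e^{-\kappa^2}e^{-L})=o(e^{-L})$.

If $J=\{j\}$ is critical, then $\theta_JW=(1+O(\tau))w_j=w_j+o(1)$.
A failure on $\mathcal E_{J,r}$ then implies that $w_j<\theta_J(T+\ol S)+o(1)$.
Both $\mathcal E_{J,r}$ and $T+\ol S$ depend only on the counts.
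By~\eqref{eq:random}, the conditional probability of such a failure given the counts is at most
\begin{equation}\label{eq:gain}
(1+o(1))\,e^{-1}\,e^{\theta_J(T+\ol S)}\,.
\end{equation}
Together with~\eqref{eq:good}, \eqref{eq:critical} and Lemma~\ref{lem:psi}, this gives $\Frand\leq(1+o(1))\Psi(x)e^{-1-L}$.

\paragraph{Deterministic estimators.}
Use $w=0$ if the sample is constant.
Otherwise, at least $n$ sequences have the same counts as the sample, and they are equally likely under every $P$.
Let $U$ be the lexicographic rank of the sample among them, modulo $d$, and define $w$ as above.
Given the counts, each value of $U$ has probability at most $1/d+1/n=(1+o(1))/d$.
Thus~\eqref{eq:random} and~\eqref{eq:gain} remain valid on non-constant samples.
On constant samples, \eqref{eq:gain} holds without the factor $e^{-1}$.
Non-critical configurations are negligible as before.

If $s\leq1$, then~\eqref{eq:critical} bounds the probability of failure by $(1+o(1))e^{-L}$.
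If $s\geq2$, then in a critical configuration some critical class $i$ is visible, so that $N_i>0$.
The sample can then only be constant if it equals $(i,\dots,i)$.
Such samples have total probability at most $d(2\rho)^n\leq de^{-n}=o(e^{-L})$.
Hence the probability of failure is at most $(1+o(1))\Psi(x)e^{-1-L}$.
The two cases together give the bound on $\Fdet$.

\section{Proofs of lower bounds}\label{sec:proof-lower}

All three proofs use the following consequence of the chain rule: for $C\subset[d]$ with $P(C)>0$,
\begin{equation}\label{eq:chain}
\kll{P}{\wh P}\geq P(C)\,\kll{P(\cdot\,|\,C)}{\wh P(\cdot\,|\,C)}\,.
\end{equation}
When $\wh P(C)=0$, the left side is infinite, and we let $\wh P(\cdot\,|\,C)$ be uniform on $C$.

\subsection{Proof of Proposition~\ref{prop:constant}}\label{sec:proof-constant}

This is the construction of~\cite{mourtada,hoeven25}.
Let $\wh P$ be the value of the estimator on the sample $(1,\dots,1)$, and let $C=\{2,\dots,d\}$.
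Some $j\in C$ satisfies $\wh P(j\,|\,C)\leq1/k$.
For $\rho'\in(\rho,1)$, take $P=(1-\rho')\delta_1+\rho'\delta_j$.
By~\eqref{eq:chain}, the error on this sample is at least $\rho'\kappa>\eps$.
The sample has probability $(1-\rho')^n$, and it remains to let $\rho'$ decrease to $\rho$.

\subsection{Proof of the lower bounds in Theorem~\ref{thm:prefactor}}\label{sec:proof-prefactor-lower}

By Proposition~\ref{prop:constant} and the inequality $\Fdet\geq\Frand$, it suffices to bound $\Fnat$ and $\Frand$.
Let $s$ attain the maximum in $\Psi(x)$.
By Lemma~\ref{lem:psi}, $(s-1)x\leq1$, so that $s=o(\kappa)$ and $s\rho=o(1)$.
Consider a possibly randomized estimator that fails with probability at most $Re^{-L}$ under every $P$.
We may assume that $R\leq s$, since $s\geq\Psi(x)$.
For $A\subset\{2,\dots,d\}$ with $|A|\leq s$ and $\lambda\leq2\Lambda$, let
\[
P_{A,\lambda}=\Big(1-\frac{|A|\lambda}n\Big)\delta_1+\frac\lambda n\sum_{i\in A}\delta_i\,.
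\]

\paragraph{A constraint on the estimator.}
Let $A'\subset\{2,\dots,d\}$ have $s-1$ elements, and let $C=\{2,\dots,d\}\setminus A'$.
For $j\in C$, define $v_j=v_j(A',\wh P)\in(-\infty,+\infty]$ by
\[
-\log\wh P(j\,|\,C)=\kappa\,(1+v_j/\Lambda)\,.
\]
By Jensen's inequality,
\begin{equation}\label{eq:mean-v}
\frac1{|C|}\sum_{j\in C}v_j\geq\frac\Lambda\kappa\log\frac{k-s+1}k=-(s-1)x+o(1)\,.
\end{equation}
For $t\in[-2,3\kappa]$, let $\lambda(t)=\Lambda/(1+t/\Lambda)=\Lambda-t+o(1)$.
By~\eqref{eq:chain}, the estimator fails for $P_{A'\cup\{j\},\lambda(t)}$ whenever $v_j>t$.
Under this distribution, the event $N_j=0$ has probability
\[
\Big(1-\frac{\lambda(t)}n\Big)^n=e^{-L}\Big(1+\frac{t+o(1)}{an}\Big)^n\geq(1-o(1))\,e^{t-L}\,.
\]
Conditionally on this event, the sample is drawn from $P_{A',\nu(t)}$, where $\nu(t)=\lambda(t)/(1-\lambda(t)/n)$.
This law does not depend on $j$.

\paragraph{Random support.}
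Let $\Q_t$ be the law of the following experiment.
Choose $A'$ uniformly, run the estimator on $n$ draws from $P_{A',\nu(t)}$, and then choose $j$ uniformly in $C$.
Write $v=v_j$, and let $E$ be the event that every class of $A'$ is observed.

For a set $A$ with $s$ elements, the events ``$j$ is the only unobserved class of $A$'', $j\in A$, are disjoint.
Summing over them and averaging over $A$ gives
\begin{equation}\label{eq:disjoint}
R\geq(1-o(1))\,s\,e^t\,\Q_t\big(E\cap\{v>t\}\big)\,.
\end{equation}
Now $|\nu(t)-\nu(0)|=O(\kappa)$.
By Lemma~\ref{lem:D}, the relative entropy between $\Q_t$ and $\Q_0$ is therefore $O(s\kappa^2/\Lambda)=O(\kappa^3/d)$.
In addition, $\Q_0(E^c)\leq se^{-\Lambda}$.
Pinsker's inequality shows that $\Q_0(\mathcal A)\leq\Q_t(E\cap\mathcal A)+d^{-1/3}$ for every event $\mathcal A$.
Hence~\eqref{eq:disjoint} implies
\begin{equation}\label{eq:tail-v}
\Q_0(v>t)\leq(1+o(1))\frac Rs\,e^{-t}+d^{-1/3}\qquad\text{for all }t\in[-2,3\kappa]\,.
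\end{equation}

\paragraph{Natural estimators.}
No class of $C$ is observed under $\Q_0$.
For a natural estimator, $\wh P(\cdot\,|\,C)$ is thus uniform, and $v$ equals the right side of~\eqref{eq:mean-v}.
Taking $t=v-1/\kappa$ in~\eqref{eq:tail-v} gives $R\geq(1-o(1))\Psi(x)$.

\paragraph{Randomized estimators.}
Let $\mathcal B=\{\max_{i\in C}v_i>3\kappa\}$.
Neither $\mathcal B$ nor $E$ involves the choice of $j$, so $\Q_t(E\cap\mathcal B)\leq k\,\Q_t(E\cap\{v>3\kappa\})$.
Using~\eqref{eq:disjoint} with $t=3\kappa$, we find that $\Q_0(\mathcal B)\leq2/k^2+d^{-1/3}=o(1)$.
Now let $t_0=-1-(s-1)x\in[-2,-1]$.
By~\eqref{eq:mean-v} and then~\eqref{eq:tail-v},
\[
1-o(1)\leq\E_{\Q_0}\big[(v-t_0)\,\indic{\mathcal B^c}\big]\leq\int_{t_0}^{3\kappa}\Q_0(v>t)\,\mathrm dt\leq(1+o(1))\frac Rs\,e^{-t_0}+o(1)\,.
\]
Therefore $R\geq(1-o(1))se^{t_0}=(1-o(1))\Psi(x)/e$, which completes the proof.

\subsection{Proof of the lower bound in Theorem~\ref{thm:extreme}}\label{sec:proof-extreme}

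Let $C=\{2,\dots,d\}$, $\omega=(8k)^{-k}$, $\gamma=k\omega$ and $\rho_1=(1+3\gamma)\rho$.
For $j\in C$, let $\pi^{(j)}$ be the distribution on $C$ with mass $1-\omega$ at $j$ and mass $\omega/(k-1)$ at every other class.
Set
\[
P_j=(1-\rho_1)\delta_1+\rho_1\pi^{(j)}\,.
\]

\paragraph{Every estimate fails for some $j$.}
For large $d$, the entropy of $\pi^{(j)}$ is at most $\omega\log(ek/\omega)\leq2\kappa\gamma$.
The average of the $\pi^{(j)}$ is uniform on $C$.
By~\eqref{eq:chain} and Jensen's inequality, every $\wh P\in\probas_d$ thus satisfies
\[
\frac1k\sum_{j\in C}\kll{P_j}{\wh P}\geq\rho_1(\kappa-2\kappa\gamma)=(1+3\gamma)(1-2\gamma)\,\eps>\eps\,.
\]
Consequently, for any randomized estimator, the $k$ probabilities of failure add up to at least $\sum_{\mathbf x\in[d]^n}\min_jP_j^{\otimes n}(\mathbf x)$.

\paragraph{Change of measure.}
Let $g$ be the geometric mean of the entries of $\pi^{(j)}$. Then
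\[
kg=k(1-\omega)^{1/k}\Big(\frac\omega{k-1}\Big)^{1-1/k}\sim\omega^{1-1/k}=8\gamma\,.
\]
Let $z=1-\rho_1+\rho_1kg$, so that $z\geq a+4\rho\gamma$ and $z^n\geq e^{-L+3\Lambda\gamma}$.
Define $Q\in\probas_d$ by $q_1=(1-\rho_1)/z$ and $q_i=\rho_1g/z$ for $i\in C$.
With $\Theta=\log\{(1-\omega)(k-1)/\omega\}\leq2k\kappa$, we have $\log\pi_i^{(j)}=\log g+\Theta(\indic{i=j}-1/k)$.
Hence
\[
P_j^{\otimes n}(\mathbf x)=z^n\,Q^{\otimes n}(\mathbf x)\,e^{\Theta(N_j-\ol N)},\qquad\text{where}\qquad\ol N=\frac1k\sum_{i\in C}N_i\,.
\]
Under $Q$, the counts $(N_j)_{j\in C}$ have a common mean, so
\[
\E_Q\max_{j\in C}|N_j-\ol N|\leq\Big(\sum_{j\in C}\mathrm{Var}_Q(N_j)\Big)^{1/2}\leq\sqrt{nkq_2}\leq3\sqrt{\Lambda\gamma}\,.
\]
By Jensen's inequality,
\[
\Frand\geq\frac{z^n}k\,\E_Q\Big[e^{-\Theta\max_j|N_j-\ol N|}\Big]\geq\exp\big(-L+3\Lambda\gamma-6k\kappa\sqrt{\Lambda\gamma}-\kappa\big)\,.
\]
If $L\geq(8d)^{d+1}$, then $\Lambda\gamma\geq k^3$.
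For large $d$, the exponent is then at least $-L+\Lambda\gamma\geq-L+(8d)^{-d}L$, as claimed.

\section{Technical lemmata}\label{sec:technical}

\begin{lemma}\label{lem:D}
For $p\geq0$ and $q>0$, one has $(\sqrt p-\sqrt q)^2\leq D(p,q)\leq(p-q)^2/q$.
If $q\leq p$, then $D(p,q)\leq p\log(p/q)$.
If $q\geq p/8$, then $D(p,q)\leq9D(q,p)$.
The functions $D(p,\cdot)$ and $D(\cdot,p)$ are non-increasing on $[0,p]$ and non-decreasing on $[p,\infty)$.
Finally, $D(\sum_ip_i,\sum_iq_i)\leq\sum_iD(p_i,q_i)$.
\end{lemma}

\begin{proof}
The first two claims can be found in~\cite[Section~10]{mourtada}.
It is also shown there that $D(p,q)\leq4\log(8)(\sqrt p-\sqrt q)^2$ when $q\geq p/8$.
Combined with the first claim, this gives the third.
Monotonicity follows by differentiation, and the last claim is the log-sum inequality.
\end{proof}

\begin{lemma}\label{lem:multinomial}
Let $(N_i)$ be a multinomial vector with means $(\mu_i)$, and let $I$ be a set of indices.
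\begin{enumerate}
\item[\textup{(a)}] For all real numbers $t_i$, $\ \log\E\exp(\sum_{i\in I}t_iN_i)\leq\sum_{i\in I}\mu_i(e^{t_i}-1)$.
\item[\textup{(b)}] $\E\exp\big(\frac12\sum_{i\in I}D(N_i,\mu_i)\big)\leq2^{|I|}$.
\item[\textup{(c)}] $\P(N_i\leq\mu_i/8)\leq e^{-\mu_i/2}$.
\item[\textup{(d)}] If the functions $f_i$ are nonnegative and non-increasing, then $\E\prod_{i\in I}f_i(N_i)\leq\prod_{i\in I}\E f_i(N_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $n$ trials, the expectation in (a) equals $\{1+\sum_{i\in I}\mu_i(e^{t_i}-1)/n\}^n$.
Agrawal~\cite{agrawal} proved that a multinomial vector with $l$ categories satisfies $\E\exp(t\sum_iD(N_i,\mu_i))\leq(1-t)^{-(l-1)}$ for $t\in[0,1)$.
Merging the categories outside $I$ and taking $t=1/2$ gives (b).
Item (c) is the Chernoff bound, since $h(1/8)\geq1/2$.
Item (d) follows from the negative association of the multinomial distribution~\cite{joagdev}.
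\end{proof}

\begin{lemma}\label{lem:psi}
Any integer $s$ attaining the maximum in $\Psi(x)$ satisfies $(s-1)x\leq1$.
One has $\Psi(x)=1$ if and only if $x\geq\log2$.
Moreover, $\Psi((1-\alpha)x)\leq e^{2\alpha}\Psi(x)$ for all $x>0$ and $\alpha\in[0,1/2]$.
\end{lemma}

\begin{proof}
If $s\geq2$ is a maximizer, comparison with $s-1$ gives $x\leq\log\frac s{s-1}\leq\frac1{s-1}$.
The second claim follows from the inequality $s\leq2^{s-1}$, which is an equality for $s=2$.
For the third, let $s$ be a maximizer for $(1-\alpha)x$.
Then $\Psi((1-\alpha)x)\leq\Psi(x)e^{\alpha(s-1)x}$, and $(s-1)x\leq2$ by the first claim.
\end{proof}

\end{document}
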